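# A Short Proof of the Finite-Time Error Bound for Locally Oriented Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the finite-time loss bound of Kawaguchi, Maruyama, and Zheng (2016) for *Locally Oriented Global Optimization* (LOGO). We derive the bound from one observation: until a target accuracy is reached, every iteration divides a cell from a fixed finite set. The proof needs no induction on depth, no hitting times, and no telescoping sum, and it improves the bound by $w$ depths, where $w$ is the local bias parameter. The printed theorem needs two conventions, both of which its original proof also uses. We state them and show by counterexamples that the theorem is false if either is dropped. For the division rule and parameters used in practice, we obtain the stretched exponential rate without either convention.

## 1. Introduction

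Many problems in engineering and artificial intelligence ask for the maximum of a function that can only be evaluated point by point. Early methods with error bounds required a known Lipschitz constant (Shubert, 1972). The DIRECT algorithm (Jones, Perttunen, & Stuckman, 1993) removed this requirement, and Simultaneous Optimistic Optimization (SOO; Munos, 2011) added a finite-time guarantee under unknown smoothness. Kawaguchi, Maruyama, and Zheng (2016), hereafter KMZ, introduced LOGO, a generalization of SOO with an adjustable bias toward local search. Their main result, Theorem 1, extends the guarantee to every value of that bias.

The proofs of such guarantees that we know follow the cell containing the optimizer down the search tree, and bound the time it waits at each depth. In this paper, we replace that analysis with a single count. The whole argument consists of Lemma 1 and the proof of Theorem 1 in Section 4.1, and it uses no outside result.

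The statement in KMZ is false when read literally, so we first say exactly what we prove. We keep all of its assumptions and constants, and we read two of its symbols as the original proof uses them.

1. The depth limit $h_{\max}(n)$ is held at its value for the budget $n$ throughout the run.
2. The ball ratio $\lambda$ compares *numbers of disjoint balls* at two radii. KMZ define it by volumes and then use it to compare these numbers.

Appendix A gives a counterexample to the literal reading in each case. Section 4.2 then shows that neither convention is needed in the setting KMZ use in practice. There the volume ratio itself is valid, and the depth limit may grow during the run.

## 2. Black-Box Optimization under Local Smoothness

Let $f$ be a real function on $\Omega=[0,1]^D$ with a global maximizer $x^*$, and write $f^*=f(x^*)$. At any moment of a search, the *loss* is $f^*$ minus the largest value evaluated so far. The loss never increases. We write $r_n$ for its value after $n$ divisions, as defined in the next section.

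No rate is possible without some regularity of $f$. The Lipschitz methods constrain $f$ everywhere, whereas Munos (2011) and KMZ constrain it only relative to $x^*$. They use a *semi-metric* $\ell$, which is nonnegative, symmetric, and zero exactly on the diagonal. It need not satisfy the triangle inequality, and the algorithm does not know it.

**Assumption 1** (Local smoothness). For all $x\in\Omega$, we have $f^*-f(x)\le \ell(x,x^*)$.

The *$\ell$-ball* of radius $r$ about $x$ is $\{y:\ell(x,y)\le r\}$.

## 3. The LOGO Algorithm

Both SOO and LOGO work on a tree of *cells*. The root $\Omega$ has depth $0$, and each cell of depth $h$ is partitioned into finitely many children of depth $h+1$. A cell $\omega$ has a center $c_\omega\in\omega$ and a *value* $f(c_\omega)$.

Initially only the root is evaluated, and it is the only *leaf*. To *divide* a leaf is to replace it by its children and evaluate them. Thus the leaves always partition $\Omega$, and no cell is divided twice.

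### 3.1 Predecessor: SOO and Its Analysis

An iteration of SOO visits the depths in increasing order. At each depth it divides the best leaf, unless a shallower cell dominates that leaf.

Munos (2011) analyzes SOO by induction on the depth reached along the branch containing $x^*$. The same scheme is used for noisy and multi-objective variants (Valko, Carpentier, & Munos, 2013; Al-Dujaili & Suresh, 2018), and an induction on depth also underlies the analysis of SequOOL (Bartlett, Gabillon, & Valko, 2019). Munos (2014) and KMZ instead introduce the times at which that branch advances. They bound the gap between consecutive times, including the delays caused by shallower cells. They then sum the gaps and argue that the delays must not be counted repeatedly.

We take from these last two proofs the fact that a cell which delays the optimal branch must itself be nearly optimal. We combine it with the kind of global count that Munos (2011) uses for DOO, an algorithm that knows $\ell$ and divides only nearly optimal cells. Our simplification is to apply that count to iterations rather than divisions, after which the progress of the optimal branch need not be tracked.

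### 3.2 Description of LOGO

LOGO has two parameters: an integer $w\ge1$ and a depth limit $H$. We say that a cell of depth $h$ has *level* $\lfloor h/w\rfloor$. The leaves of level $k$ form the superset $\Psi_k$ of KMZ.

An iteration sets $v=-\infty$ and *scans* the levels $k=0,1,2,\dots$ as follows.

1. If there is a leaf of level $k$, select one of largest value. If that value exceeds $v$, divide the leaf and set $v$ to that value.
2. If $k\ge\lfloor H/w\rfloor$ and this iteration has made a division, end the iteration.

This is Algorithm 1 of KMZ. The second condition in step 2 is the effect of their variable $h_{plus}$. Ties between leaves may be broken arbitrarily, and $w=1$ corresponds to SOO.

For a fixed $H\ge0$, put
$$M=\lfloor (H+w)/w\rfloor .$$
Every iteration scans the levels $0,\dots,M-1$. It goes further only if it has made no division, and it then stops at the first one. Hence every iteration makes between $1$ and $M$ divisions.

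## 4. Theoretical Results: Loss Analysis by Counting

We first treat an arbitrary division method, and then the concrete method and parameters of KMZ.

### 4.1 Analysis for an Arbitrary Division Method

We use the two assumptions on cells that KMZ adopt from Munos.

**Assumption A1** (Decreasing diameter). There is a nonincreasing function $\delta>0$ such that $\ell(x,c_\omega)\le\delta(h)$ for every cell $\omega$ of depth $h$ and every $x\in\omega$.

**Assumption A2** (Well-shaped cell). There is $\nu>0$ such that every cell of depth $h$ contains the $\ell$-ball of radius $\nu\delta(h)$ about its center.

Let $X_\epsilon=\{x\in\Omega: f(x)\ge f^*-\epsilon\}$. Let $P(\epsilon,r)$ be the largest number of disjoint $\ell$-balls of radius $r$ with centers in $X_\epsilon$.

**Definition 1** (Near-optimality dimension). The near-optimality dimension is the least $d\ge0$ for which some constant $C$ satisfies $P(\epsilon,\nu\epsilon)\le C\epsilon^{-d}$ for all $\epsilon>0$. We fix any such $C$.

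**Definition 2** ($\ell$-ball ratio). Put $\lambda_{k,0}=1$. For $0<l<w$, let $\lambda_{k,l}\in(0,\infty]$ be any number such that
$$P\bigl(\delta(kw),\nu\delta(kw+l)\bigr)\le\lambda_{k,l}\,P\bigl(\delta(kw),\nu\delta(kw)\bigr).$$

Such numbers always exist, so this definition places no restriction on $f$, $\ell$, or the cells. KMZ write $\lambda_{kw+l}(l+1)$ for $\lambda_{k,l}$. Their literal definition is the *volume ratio*: the volume of an $\ell$-ball of radius $\delta(kw)$ divided by that of one of radius $\delta(kw+l)$.

Call a cell of level $k$ *good* if its value is at least $f^*-\delta(kw)$. Whether a cell is good does not depend on the run.

**Lemma 1.** *Let Assumptions 1 and A1 hold, and let $K\ge1$ be an integer. An iteration that starts with loss greater than $\delta(Kw)$ and scans the levels $0,\dots,K-1$ divides a good cell of level less than $K$.*

*Proof.* Let $\omega$ be the leaf containing $x^*$ when the iteration starts, and let $k$ be its level. By Assumptions 1 and A1, $f(c_\omega)\ge f^*-\delta(kw)$. The loss exceeds $\delta(Kw)$, so $k<K$.

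The cell $\omega$ is still a leaf when the scan reaches level $k$. Hence $v\ge f(c_\omega)$ once that level has been processed. At that moment, $v$ is the value of a cell divided in this iteration at some level $j\le k$. That cell is good, because
$$v\ge f(c_\omega)\ge f^*-\delta(kw)\ge f^*-\delta(jw). \qquad\square$$

The main result follows by counting the good cells.

**Theorem 1.** *Let Assumptions 1, A1, and A2 hold. Let $n\ge1$, and run LOGO with $H=h_{\max}(n)\ge1$. Let $h(n)$ be the least integer $h\ge0$ such that*
$$n\le CM\sum_{k=0}^{\lfloor h/w\rfloor}\;\sum_{l=0}^{w-1}\lambda_{k,l}\,\delta(kw)^{-d}.$$
*Then*
$$r_n\le\delta\bigl(w\min(\lfloor h(n)/w\rfloor,\,M)\bigr).\tag{1}$$

*Proof.* The good cells of depth $kw+l$, where $0\le l<w$, are disjoint and have their centers in $X_{\delta(kw)}$. By Assumption A2 and Definitions 1 and 2, their number $N_{k,l}$ satisfies
$$N_{k,l}\le C\lambda_{k,l}\,\delta(kw)^{-d}.\tag{2}$$

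Put $K=\min(\lfloor h(n)/w\rfloor,M)$. If $K=0$, the value of the root already gives $r_n\le\delta(0)$. If $K\ge1$, then $(K-1)w<h(n)$. So (2) and the minimality of $h(n)$ show that *fewer than $n/M$ good cells have level less than $K$.*

The first $n$ divisions are spread over at least $n/M$ iterations, the last of which we let run to its end. If $r_n>\delta(Kw)$, Lemma 1 applies to each of these iterations, since $K\le M$. They then divide at least $n/M$ distinct good cells of level less than $K$, a contradiction. $\square$

Theorem 1 of KMZ has the same $h(n)$ and asserts that
$$r_n\le\delta\bigl(\min(w\lfloor h(n)/w\rfloor-w,\;w\lfloor h_{\max}(n)/w\rfloor)\bigr).\tag{3}$$
The argument of $\delta$ in (1) exceeds the one in (3) by exactly $w$. Therefore (1) implies (3) whenever (3) is defined.

The pseudocode of KMZ starts its counter at $1$, so the counter reads $n$ after $n-1$ divisions. The proof covers this convention too, because it uses the loss only at the start of each iteration.

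### 4.2 Analysis for the Practical Setting

The division method of KMZ is *trisection*: a box is cut into three equal parts along a longest side. We resolve ties between sides by the lowest coordinate index, and assign each shared face to one of the adjacent cells. In this section,
$$\ell(x,y)=b\|x-y\|_p^\alpha\qquad(b>0,\ \alpha>0,\ p\ge1),$$
and balls are taken in $\mathbb R^D$. An $\ell$-ball of radius $r$ is a norm ball of radius $(r/b)^{1/\alpha}$, so its volume is proportional to $r^{D/\alpha}$.

Under trisection, every side of a cell of depth $h$ lies strictly between $3^{-h/D-1}$ and $3^{-h/D+1}$. Hence Assumption A1 holds with the choice made by KMZ,
$$\delta(h)=c\gamma^{h/D},\qquad\gamma=3^{-\alpha},\qquad c=b3^\alpha D^{\alpha/p}.\tag{4}$$
Assumption A2 holds with $\nu=(18D^{1/p})^{-\alpha}$, and any other valid $\nu$ may be used below. The volume ratio for (4) is $(\delta(kw)/\delta(kw+l))^{D/\alpha}=3^l$.

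The proof of Theorem 1 uses $\lambda$ only through (2). We now verify (2) for the literal volume ratio, using standard pigeonhole and packing arguments.

**Lemma 2.** *Let $\ell$ be as above, and let $\lambda_{k,l}$ be the volume ratio.*

*(a) For trisection with (4), inequality (2) holds, and hence so does Theorem 1.*

*(b) For any division method satisfying Assumptions A1 and A2, both hold with $3^DC$ in place of $C$.*

*Proof.* (a) The direction of a cut depends only on the depth. So the centers of depth $kw+l$ are the points $z+u$, where $z$ is a center of depth $kw$ and $u$ ranges over a fixed set of $3^l$ offsets. Fix $u$. The balls of radius $\nu\delta(kw)$ about the points $z$ are disjoint by Assumption A2, and so are their translates by $u$. Thus at most $C\delta(kw)^{-d}$ of the points $z+u$ lie in $X_{\delta(kw)}$. Summing over $u$ gives (2).

(b) Let $R\ge\rho$ be the norm radii corresponding to $\nu\delta(kw)$ and $\nu\delta(kw+l)$, so that $\lambda_{k,l}=(R/\rho)^D$. Take a maximal family of disjoint norm balls of radius $R$ centered in $X_{\delta(kw)}$. It has at most $C\delta(kw)^{-d}$ members, and every point of $X_{\delta(kw)}$ is within $2R$ of one of their centers. The concentric balls of radius $3R$ therefore cover the $N_{k,l}$ disjoint balls of radius $\rho$ supplied by Assumption A2. Comparing volumes gives $N_{k,l}\le C\delta(kw)^{-d}(3R/\rho)^D$. $\square$

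The constant $3^DC$ is itself admissible in Definition 1. For a concrete rate, KMZ add a growth condition.

**Assumption B1.** The semi-metric has the form above, and there is $\theta\in(0,1)$ such that $f^*-f(x)\ge\theta\,\ell(x,x^*)$ for all $x\in\Omega$.

Under this assumption, $X_\epsilon$ lies in the $\ell$-ball of radius $\epsilon/\theta$ about $x^*$. Comparing volumes gives $P(\epsilon,\nu\epsilon)\le(1+(\theta\nu)^{-1/\alpha})^D$, so $d=0$.

We now let the depth limit follow the running counter, as it does in the pseudocode of KMZ.

**Theorem 2** (Growing depth limit). *Let Assumptions 1 and B1 hold, and let $w'\in\{1,w\}$. Run LOGO with trisection and $H=w'\sqrt t-w$, where $t$ is one plus the number of divisions made so far. Put $S=(3^w-1)/2$. Then, for all $n\ge1$,*
$$r_n\le c\exp\left(-\Bigl(\sqrt n\,\frac{w}{w'CS}-2\Bigr)\frac wD\ln\frac1\gamma\right).\tag{5}$$

*Proof.* Put $a=w'/w\in[1/w,1]$. We first check that
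$$CS\ge3/a^2.\tag{6}$$
Assumption A2 at the root forces $\nu^{1/\alpha}\le1/6$. For $\epsilon=b2^{-\alpha}$, Assumption 1 shows that $X_\epsilon$ contains an axis-parallel segment of length $1/2$ ending at $x^*$. The $\ell$-balls of radius $\nu\epsilon$ about its endpoints and midpoint have norm radius at most $1/12$, so they are disjoint. Hence $C\ge3$. Also $S=\sum_{l=0}^{w-1}3^l\ge\sum_{l=0}^{w-1}(2l+1)=w^2$, which gives (6).

Let $K=\lfloor\sqrt n/(aCS)\rfloor-1$. If $K\le0$, then (5) follows from $r_n\le\delta(0)=c$. Otherwise it suffices to show that $r_n\le\delta(Kw)$. By Lemma 2(a), the number $N$ of good cells of level less than $K$ is at most $KCS$.

Let $s_j$ be the value of $\sqrt t$ after $j$ iterations, so $s_0=1$. Let $i\ge1$ be the first index with $as_i>K$. Since $\lfloor H/w\rfloor+1=\lfloor a\sqrt t\rfloor$, every iteration after the $i$th scans the levels $0,\dots,K-1$. By Lemma 1, at most $N$ of them start with loss greater than $\delta(Kw)$. So the loss is at most $\delta(Kw)$ after $i+N$ iterations.

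It remains to show that $s_{i+N}\le\sqrt n$. For $j\ge i$, iteration $j$ makes $s_j^2-s_{j-1}^2\le\max(1,as_j)=as_j$ divisions. In particular $s_j-s_{j-1}\le1$, so $s_j\le2s_{j-1}$, and therefore
$$s_j-s_{j-1}\le\frac{as_j}{s_j+s_{j-1}}\le\frac{2a}3 .$$
By the choice of $i$ and (6), $s_{i-1}\le K/a\le aKCS/3$. Consequently,
$$s_{i+N}\le\frac{aKCS}3+\frac{2a}3(KCS+1)\le a(K+1)CS\le\sqrt n.\qquad\square$$

Theorem 2 of KMZ differs from (5) in two ways. It has $\sum_{l=0}^{w-1}3^{\alpha l}$ in place of $S$, and it takes a minimum with a second term in the exponent, which only weakens the bound. Thus (5) implies their statement whenever $\alpha\ge1$ or $w=1$.

For $\alpha<1$ and $w>1$, we obtain the same stretched exponential form but not their constant. Their derivation takes the volume of an $\ell$-ball to be proportional to $r^D$ rather than $r^{D/\alpha}$, and Example 3 shows that the resulting bound can fail.

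## 5. Conclusions

The loss bound of LOGO is a pigeonhole statement. While the loss exceeds its target, each iteration uses up a good cell and costs at most $M$ divisions. This proves the general bound for every $w$, including the case of SOO, with a gain of $w$ depths over the bound of KMZ. The geometry enters only through the number of good cells, and the depth limit only through the reach and cost of an iteration. For this reason the same lemma also handles the growing depth limit used in practice.

## Appendix A. Counterexamples to the Literal Statements

The proofs above do not depend on this appendix. All three examples use trisection of $[0,1]$, with $x^*=0$ and $f^*=0$.

**Example 1** (Bound (3) fails with the volume ratio for a general semi-metric). Let $w=8$ and $L=3^{-8}$. Put $\rho_{2k}=L^k$ and $\rho_{2k+1}=L^k/4$ for $k\ge0$. Define $\ell(x,x)=0$ and
$$\ell(x,y)=2^{-j}\quad\text{if }\rho_{j+1}<|x-y|\le\rho_j .$$
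A ball with radius in $[2^{-j},2^{-j+1})$ is an interval of half-width $\rho_j$, clipped to $[0,1]$.

Put $\delta(kw)=4^{-k}$, put $\delta(kw+l)=4^{-k}/2$ for $0<l<w$, and let $\nu=2/3$. The following half-widths verify Assumptions A1 and A2.

| Depth $h$ | Ball of radius $\nu\delta(h)$ | Cell | Ball of radius $\delta(h)$ |
|---|---|---|---|
| $kw$ | $L^k/4$ | $L^k/2$ | $L^k$ |
| $kw+l$, $0<l<w$ | $L^{k+1}$ | $3^{-l}L^k/2$ | $L^k/4$ |

Every volume ratio is at most $8$, even allowing for clipping. Let $f(x)=-\ell(x,0)$ for $x\le L$, and $f(x)=-1/5$ for $x>L$. Assumption 1 holds, since $\ell(x,0)\ge1/2$ for $x>L$.

Definition 1 holds with $d=0$ and $C=2/L$. Indeed, if $\epsilon\ge1/5$, balls of radius $\nu\epsilon$ have half-width at least $L/4$. If $\epsilon<1/5$, then $X_\epsilon=[0,\rho_j]$ for some $j$, and these balls have half-width at least $\rho_{j+1}\ge L\rho_j$. In both cases at most $2/L$ of them are disjoint.

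Take the constant limit $h_{\max}=16$, so that $M=3$, and take $n=2000\cdot3^8$. Each level contributes at most $64$ to the double sum defining $h(n)$, and $n>CM\cdot3\cdot64=1152\cdot3^8$. So $\lfloor h(n)/w\rfloor\ge3$, and (3) asserts that $r_n\le\delta(16)=1/16$.

However, the cell $[0,L]$ has level $1$ and value $-1/4$. Until it is divided, every other leaf has value $-1/5$. It can therefore be divided only when no other leaf of level $0$ or $1$ remains. That requires dividing all $3^{15}-3^7>n$ cells of depth $15$ outside it. Hence $r_n=1/5>1/16$.

**Example 2** (Bound (3) fails for an arbitrary growing depth limit). Let $w=1$, $f(x)=-x$, $\ell(x,y)=|x-y|$, $\delta(h)=3^{-h}$, and $\nu=1/3$. Then $d=0$ and $C=2$ are valid. Fix a large $n$. Let the running limit be $h_{\max}(t)=1$ for $t<n$, and $h_{\max}(t)=\sqrt t$ for $t\ge n$.

While the limit equals $1$, the search is breadth-first. After $n$ divisions, every leaf therefore has depth at most $\log_3n+O(1)$, so $r_n$ is at least a constant multiple of $1/n$. But (3) asserts that $r_n\le3^{-\sqrt n/2+O(1)}$.

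**Example 3** (Theorem 2 of KMZ fails for $\alpha=1/4$). Let $\ell(x,y)=|x-y|^{1/4}$. Let $f(x)=-x^{1/4}$ for $x\le1/3$, and $f(x)=-1/2$ otherwise. Assumptions 1 and B1 hold with $\theta=1/2$, and $C$ does not depend on $w$.

The cell $[0,1/3]$ has value $-6^{-1/4}<-1/2$. For $w\ge2$, it is not divided while another leaf of level $0$ remains. Hence $r_n=1/2$ at $n=3^{w-1}$. But $\sum_{l=0}^{w-1}3^{l/4}=O(3^{w/4})=o(\sqrt n)$, so the printed bound at this $n$ tends to $0$ as $w\to\infty$.
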